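\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE \bf
An Elementary Proof of the Quintic Pitchfork in Coupled Opinion and Physical Dynamics with Hyperbolic Tangent Saturation
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give an elementary proof of the theorem of Amorim, Santos, Park, Franci, and Leonard that an unbiased agent choosing between two spatial tasks forms its opinion through a quintic pitchfork bifurcation or its symmetric unfolding. We work in their setting, with $\tanh$ saturation and waypoint distance at most one, and we correct an exponent in their criticality condition. The equilibrium equation is affine in the attention parameter, so one division and explicit square roots bring it to normal form. The unfolding follows by completing a square. No result of singularity theory is used. Separately, we show that throughout the subcritical regime there is exactly one symmetric pair of saddle-nodes below the critical attention, when attention ranges over the real line.
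\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

An agent governed by nonlinear opinion dynamics (NOD) \cite{bizyaeva} commits to one of two options when its attention passes a critical value. Amorim et al.\ \cite{amorim} couple NOD to the motion of an agent that travels between two tasks. Their main result \cite[Theorem 3.2]{amorim} identifies the bifurcation at the critical attention. It is a quintic pitchfork on a hypersurface of parameters, a supercritical pitchfork on one side of it, and a subcritical pitchfork with a stabilizing quintic term on the other.

We prove this result by writing down the change of coordinates. The only earlier proof we know is that of \cite{amorim}. It invokes a recognition theorem and an unfolding theorem of Golubitsky and Schaeffer \cite[Proposition VI.2.14, Theorem VI.3.3]{golubitsky}, and it states the required sign of a fifth derivative without a calculation. Our proof establishes that sign and needs neither theorem. Its tools are Taylor series, square roots, and one use of the scalar implicit function theorem.

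The same transition between pitchforks appears in the honeybee-inspired model of \cite{gray}. The closest later analysis is \cite[Proposition 1]{cathcart}, which computes the cubic and quintic coefficients of a different, scalar NOD model and then appeals to \cite{golubitsky}. Recent work on constrained NOD also proceeds by recognition and unfolding \cite{thota}. The devices we use in their place are classical. Solving for a parameter in terms of the state is a textbook way to draw bifurcation curves \cite[Ch.~3]{strogatz}, and our completion of the square is the usual proof of the one-variable Morse lemma with parameters. Our observation is that for this model these devices give the full equivalence. The reduction to a scalar equation is taken from \cite{amorim}.

We make three contributions, all for zero bias, $\tanh$ saturation, and the patch geometry of \cite{amorim}. First, we prove the theorem with analytic coordinate changes that do not depend on the attention. Second, we establish the saddle-nodes of the subcritical diagram for every subcritical parameter value, whereas local unfolding gives them only near the quintic pitchfork. This addition is not used to prove the theorem. Third, we show that the width parameter $\sigma$ in the criticality condition of \cite{amorim} must read $\sigma^2$, and that the theorem does not extend to arbitrary saturations.

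Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis} contains the proofs. Section~\ref{sec:examples} gives examples that explain the hypotheses, and Section~\ref{sec:discussion} concludes.

\section{THE COUPLED MODEL AND ITS EQUILIBRIA}
\label{sec:model}

\subsection{Opinion and Physical Dynamics}

Let $z$ be the agent's opinion and $x$ its position. With bias $b=0$, the model of \cite{amorim} is $\dot z=f$, $\dot x=h$, where
\begin{subequations}\label{eq:model}
\begin{align}
f&=-dz+uS(z)-K_z\eta(z)(z-x),\\
h&=K_x(1-\eta(z))(\bar x(z)-x)-\eta(z)(x-z).
\end{align}
\end{subequations}
Here $u$ is the attention, and the waypoint $\bar x$ and the switch $\eta$ are
\[
\bar x(z)=\rho\tanh kz,\qquad \eta(z)=e^{-az^2},\qquad a=\frac1{2\sigma^2}.
\]
We write $\Gamma=(d,K_x,K_z,k,\sigma,\rho)$. The first five entries are positive. The waypoint lies in a patch whose outer edge is at distance $1$ from the line $x=0$ \cite[Sec.~II-B]{amorim}, so $0\le\rho\le1$. We take $S=\tanh$. This is the saturation used in \cite{amorim}, and the constant in the theorem there relies on its value $S'''(0)=-2$. Other saturations are discussed in Section~\ref{sec:examples}.

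\subsection{Reduction to a Scalar Equation}

The equation $f=0$ gives $x=z+(dz-u\tanh z)/(K_z\eta)$. Substituting into $h$, we find that equilibria correspond to the zeros of
\begin{equation}\label{eq:g}
g(z,u)=K_x(1-\eta)(\bar x-z)+\frac{N}{K_z}(u\tanh z-dz),
\end{equation}
where $N(z)=1+K_x(1/\eta-1)\ge1$. The function $g$ is analytic in $(z,u,\Gamma)$ and odd in $z$. We set $u^*=d$ and $\lambda=u-u^*$.

By the chain rule $g_z=h_z-h_xf_z/f_x$. Since $f_x=K_z\eta$, the Jacobian $J$ of \eqref{eq:model} at an equilibrium satisfies
\begin{equation}\label{eq:det}
\det J=-K_z\eta\,g_z .
\end{equation}
At $(z,x,u)=(0,0,u^*)$ we have $\Tr J=-K_z-1<0$. A nearby equilibrium is therefore exponentially stable if $g_z<0$ and a saddle if $g_z>0$.

\section{ANALYSIS OF THE BIFURCATION}
\label{sec:analysis}

Section~\ref{sub:local} proves the theorem. Section~\ref{sub:global} adds the global description of the subcritical branches.

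\subsection{Normal Forms through an Explicit Change of Coordinates}
\label{sub:local}

Two problems $g$ and $G$, both odd in $z$, are \textit{strongly equivalent} \cite[Definition VI.2.5]{golubitsky} if near $(0,u^*)$
\[
g(z,u)=T(z,u)\,G(Z(z,u),u),
\]
where $T$ and $Z$ are smooth, $T>0$ is even in $z$, and $Z$ is odd in $z$ with $Z_z>0$. Such an equivalence matches the zeros of $g$ and $G$ at each $u$. It also preserves the sign of the $z$-derivative at a zero, and with it the stability criterion above.

The type of the bifurcation is decided by
\begin{equation}\label{eq:c}
c=-\frac{2d}{K_z}-\frac{3K_x(1-k\rho)}{\sigma^2}.
\end{equation}

\begin{lemma}\label{lem:sign} (Sign of the Quintic Term) We have
\begin{equation}\label{eq:taylor}
g(z,u^*)=\tfrac c6z^3-qz^5+O(z^7),
\end{equation}
and $q>0$ whenever $c\ge0$.
\end{lemma}

\begin{proof}
Put $r=k\rho$ and $B=d/(3K_z)$. Up to $O(z^7)$,
\begin{align*}
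g(z,u^*)={}&K_x\big(az^2-\tfrac12a^2z^4\big)\big((r-1)z-\tfrac13\rho k^3z^3\big)\\
&-B\big(1+aK_xz^2\big)\big(z^3-\tfrac25z^5\big).
\end{align*}
The cubic coefficient is $aK_x(r-1)-B=c/6$, and
\begin{equation}\label{eq:q}
q=aK_x\big(\tfrac13\rho k^3+\tfrac12a(r-1)+B\big)-\tfrac25B .
\end{equation}
If $c\ge0$, then $aK_x(r-1)\ge B$, so $r>1$. Since $\rho\le1$, we get $\rho k^3\ge r^3\ge r^2\ge4(r-1)$. Hence $q>\frac43B-\frac25B>0$.
\end{proof}

\begin{theorem}\label{thm:main} (Quintic Pitchfork and Its Unfolding) Consider the problem \eqref{eq:g}, for which $b=0$, $S=\tanh$, and $0\le\rho\le1$.

(i) Near $(z,u)=(0,u^*)$, $g$ is strongly equivalent to
\begin{align*}
&-z^5+\lambda z &&\text{if } c=0 \text{ (quintic)},\\
&-z^3+\lambda z &&\text{if } c<0 \text{ (supercritical)},\\
&-z^5+z^3+\lambda z &&\text{if } c>0 \text{ (subcritical)}.
\end{align*}

(ii) Suppose $c(\Gamma_0)=0$. For all $\Gamma$ near $\Gamma_0$, $g$ is strongly equivalent to
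\begin{equation}\label{eq:unfold}
-z^5+\alpha(\Gamma)z^3+\lambda z
\end{equation}
on an interval about $z=0$ that is independent of $\Gamma$. The equivalence is analytic in $\Gamma$, and $\alpha$ is $c$ times a positive analytic function of $\Gamma$.

In every case $T$ and $Z$ are analytic and independent of $u$.
\end{theorem}

\begin{proof}
By \eqref{eq:g}, $g(z,u)=g(z,u^*)+\lambda P(z)$, where $P=N\tanh(z)/K_z$ is odd and $P'(0)=1/K_z$. The quotient $-g(z,u^*)/P(z)$ is even and analytic, so near $0$ it is a convergent power series $V(s)$ in $s=z^2$. Thus
\begin{equation}\label{eq:factor}
g(z,u)=P(z)\big(\lambda-V(z^2)\big).
\end{equation}
By Lemma~\ref{lem:sign}, $V(0)=0$ and $V'(0)=-K_zc/6$. If $c=0$, then $V(s)=K_zqs^2+O(s^3)$ with $q>0$.

Suppose that $V(s)=Q(W(s))$, where $Q$ is a polynomial and $W$ is analytic with $W(0)=0$ and $W'(0)>0$. Set
\[
Z=z\sqrt{W(z^2)/z^2},\qquad T=P/Z .
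\]
Both are analytic near $0$, $Z$ is odd with $Z'>0$, and $T$ is even and positive. Since $Z^2=W(z^2)$, equation \eqref{eq:factor} reads
\[
g=T\cdot\big(\lambda Z-Z\,Q(Z^2)\big),
\]
which is a strong equivalence. It remains to choose $Q$ and $W$.

(i) Take
\begin{align*}
c=0:&\quad Q=W^2, && W=s\sqrt{V(s)/s^2},\\
c<0:&\quad Q=W, && W=V,\\
c>0:&\quad Q=W^2-W, && W=\tfrac12\big(1-\sqrt{1+4V}\big).
\end{align*}

(ii) We complete the square. The function $V$ is analytic in $(s,\Gamma)$, and at $(0,\Gamma_0)$ we have $V'=0$ and $V''>0$. The implicit function theorem gives an analytic $s_0(\Gamma)$ with $V'(s_0)=0$ and $s_0(\Gamma_0)=0$. By Taylor's formula,
\[
V(s)=V(s_0)+Y(s)^2,\qquad Y(s)=(s-s_0)\sqrt{R(s)},
\]
where $R$ is positive and analytic in $(s,\Gamma)$ near $(0,\Gamma_0)$. Put $W=Y-Y(0)$ and $\alpha=-2Y(0)$. Then $W(0)=0$, and by continuity $W'>0$ on a fixed neighborhood of $(0,\Gamma_0)$. Since $V(0)=0$,
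\[
V=Y^2-Y(0)^2=W^2-\alpha W,
\]
which gives \eqref{eq:unfold}. Finally, both $\alpha=2s_0\sqrt{R(0)}$ and
\[
K_zc/6=V'(s_0)-V'(0)=s_0\int_0^1V''(\tau s_0)\,d\tau
\]
are $s_0$ times a positive analytic function of $\Gamma$.
\end{proof}

The nonzero solutions of \eqref{eq:unfold} lie on the curve $\lambda=z^4-\alpha z^2$. For $\alpha\le0$ they form two stable branches in $\lambda>0$. For small $\alpha>0$ they leave the origin as unstable branches, turn at the saddle-nodes $z^2=\alpha/2$, $\lambda=-\alpha^2/4$, and continue as stable branches. These are the unbiased diagrams described in \cite{amorim}.

\subsection{Saddle-Nodes Far from the Quintic Pitchfork}
\label{sub:global}

A normal form at the origin says nothing about distant equilibria. Thus Theorem~\ref{thm:main}, like the argument of \cite{amorim}, produces the saddle-nodes only near $c=0$. The next result shows that they exist for every $c>0$. We let $u$ be any real number, because for large $K_z$ they occur at $u<0$.

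\begin{proposition}\label{prop:global} (Global Subcritical Diagram) In the setting of Theorem~\ref{thm:main}, let $c>0$. There is $u_s<u^*$ such that the nonzero equilibria of \eqref{eq:model} are as follows. For $u<u_s$ there are none. For $u=u_s$ there is exactly one symmetric pair, and both are nondegenerate saddle-nodes. For $u_s<u<u^*$ there are exactly two symmetric pairs: an inner pair of saddles and an outer pair that is exponentially stable.
\end{proposition}

\begin{proof}
Fix $u<d$. By symmetry we take $z>0$. Since $k\rho>1$, the ratio $p=z/\bar x(z)$ increases from $1/(k\rho)<1$ to $\infty$. Define $z_1$ by $p(z_1)=1$. Multiplying \eqref{eq:g} by $K_z\cosh(z)/N$ gives $F-E$, where
\begin{gather*}
F=K_z\,w\,\bar x\,(1-p)\cosh z,\qquad \frac1w=\frac1\eta+\frac1{K_x(1-\eta)},\\
E=dz\cosh z-u\sinh z .
\end{gather*}
The Taylor coefficients of $E$ are nonnegative and $E>0$. Hence $g<0$ for $z\ge z_1$, and on $(0,z_1)$ the function $g$ is a smooth positive multiple of $L=\log(F/E)$.

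We claim that $L_{tt}<0$, where $t=\log z$. The logarithmic $t$-derivatives of $1/\eta$, $1/(1-\eta)$, and $1/\bar x$ are
\[
2az^2,\qquad -\frac{2az^2}{e^{az^2}-1},\qquad -\frac{2kz}{\sinh 2kz},
\]
all of which increase. Sums of log-convex functions are log-convex, by H\"older's inequality. So $1/w$, $1/\bar x$, and $E$ are log-convex in $t$, and only the factor $(1-p)\cosh z$ remains. With $v=kz$, the function $p=v\coth(v)/(k\rho)$ is convex in $z$, because $(v\coth v)''=2(v\coth v-1)/\sinh^2v$. Therefore
\begin{align*}
p_{tt}\ge p_t&=p\Big(1-\frac{v}{\sinh v\cosh v}\Big)\\
&\ge p(1-\sech v)\ge\tfrac12p\tanh^2v .
\end{align*}
Using $1/(1-p)\ge4p$ and $p\tanh v=z/\rho\ge z$, we obtain
\[
(\log(1-p))_{tt}\le-\frac{p_{tt}}{1-p}\le-2z^2 .
\]
Also $(\log\cosh z)_{tt}=z\tanh z+z^2\sech^2z<2z^2$. This proves the claim.

Write $g=P\,(u-U)$ with $U(z)=d-g(z,d)/P(z)$. Then $U(0)=d$ and $U(z_1)>d$, while $U<d$ for small $z>0$ because $c>0$. Thus $U$ attains a minimum $u_s<d$ in $(0,z_1)$. At both ends of this interval $L\to-\infty$, since $F(z_1)=0$ and $F/E=O(z^2)$ as $z\to0$. The maximum of $L$ has the sign of $u-u_s$. By the claim, $g$ has no positive zero if $u<u_s$. If $u=u_s$ it has one, at which $g_z=0$, $g_{zz}<0$, and $g_u=P>0$. If $u>u_s$ it has two, with $g_z>0$ at the smaller and $g_z<0$ at the larger.

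By \eqref{eq:det}, it remains to show that $\Tr J<0$ at these equilibria when $\det J\ge0$. The equation $h=0$ makes $x$ a weighted mean of $z$ and $\bar x$, so $z<x<\bar x$. As $\eta'<0$,
\[
h_z=K_x(1-\eta)\bar x'+\eta-\eta'\big(K_x(\bar x-x)+x-z\big)>0 .
\]
Moreover $f_x>0$ and $h_x<0$. So $\det J\ge0$ gives $f_zh_x\ge f_xh_z>0$, whence $f_z<0$ and $\Tr J<0$.
\end{proof}

\section{EXAMPLES ON THE ROLE OF THE HYPOTHESES}
\label{sec:examples}

The nonzero solutions of $-z^5+\lambda z=0$ have $\lambda>0$, and strong equivalence leaves $\lambda$ unchanged. By \eqref{eq:factor}, $g$ cannot have this normal form if $V(s)<0$ for small $s>0$. We apply this test three times.

\paragraph{The Exponent of $\sigma$}
The condition printed in \cite[Theorem 3.2]{amorim} has $\sigma$ where \eqref{eq:c} has $\sigma^2$. Take $d=3$, $K_x=K_z=1$, $k=4$, and $\rho=\sigma=1/2$. The printed expression vanishes, but $c=6$, so the pitchfork is subcritical and not quintic. The correction is therefore necessary. The printed condition is exact if its $\sigma$ is read as the variance of the Gaussian $\eta$.

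\paragraph{The Saturation}
The model in \cite{amorim} is introduced with any odd saturating $S$ such that $S'(0)=1$. Choosing $S(z)=\tanh(z+\gamma z^5)$ keeps $c$ and replaces $q$ by $q-\gamma d/K_z$. For $c=0$ and large $\gamma$ the quintic normal form thus fails, so some restriction on $S$ is unavoidable. For any odd analytic $S$ with $S'(0)=1$, the expansion \eqref{eq:taylor} holds with $dS'''(0)$ in place of $-2d$ in \eqref{eq:c}. The proof of Theorem~\ref{thm:main} then applies unchanged, with $P=NS/K_z$, provided $q>0$ at the parameters where $c=0$.

\paragraph{The Patch Geometry}
Take $d=3/50$, $K_x=K_z=1$, $k=1/10$, $\sigma=5$, and $\rho=20$, which puts the waypoint outside the patch. Then $c=0$, and \eqref{eq:q} gives $q<0$. The sign of the fifth derivative therefore depends on the bound on $\rho$ that the patches impose.

\section{DISCUSSION AND FINAL REMARKS}
\label{sec:discussion}

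For the unbiased model with $\tanh$ saturation and $\rho\le1$, the three pitchforks and the unfolding that joins them all follow from the factorization \eqref{eq:factor}. Beyond the signs in Lemma~\ref{lem:sign}, the proof of Theorem~\ref{thm:main} uses only that $g$ is analytic, odd in $z$, and affine in $u$ with $g_{zu}(0,u^*)>0$. It applies to other scalar decision-making problems with these properties. We have not treated the results of \cite{amorim} on switching thresholds for $b\neq0$.

\end{document}
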